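# On randomization inference after matching with little or no overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Rothenhäusler showed that a stratified randomization test based on matching with replacement is asymptotically valid in smooth parametric neighborhoods of a linear outcome model. They assumed strict overlap and more than four moments. We prove the same guarantee for the same test, without trimming, under much weaker conditions. Strict overlap can be replaced by an integrability condition whose weakest form is sharp. If the error distribution is atomless and continuous in the covariates, compact common support suffices. If it does not depend on the covariates, the supports may be disjoint and the variance infinite. The test statistic then need not be asymptotically normal, and the Wald test can fail even when the variance is known. Under the integrability condition, we also extend validity to every contiguous sequence of null distributions, provided the covariates have a density.

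## 1 Introduction

### 1.1 Motivation

An analyst observes covariates $X_i\in\mathbb R^d$, a treatment $Z_i\in\{0,1\}$ and an outcome $Y_i$ for $n$ units, and wishes to test that the treatment has no effect. Guo and Rothenhäusler [12] proposed the following procedure. Each treated unit is matched to its nearest control, with replacement. Each matched control forms a stratum with its treated partners. A regression-adjusted statistic is then calibrated by permuting treatments within strata.

Their main result [12, Theorem 1] concerns a null distribution $P$ with a linear outcome regression. It shows that the test has its nominal asymptotic level over $n^{-1/2}$-neighborhoods of $P$ in any smooth parametric family of null distributions. The published version [13, Theorem 2] gives a counterpart for a Wald test. Both results require more than four moments and *strict overlap*, meaning that the propensity score is bounded away from one.

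Strict overlap fails even for Gaussian covariates with a logistic propensity score. Its purpose, in [12, 13] and in the limit theory of [1, 5], is to keep any control from being reused too often, so that a central limit theorem applies. Armstrong and Kolesár [2, Section 4.3] allow some limited overlap, but still use a normal approximation. Rothe [20] explains why that approximation deteriorates when a few units carry large weights. For weighting estimators, Khan and Tamer [16] show that root-$n$ rates can be lost, and remedies include subsampling [19] and thresholding the weights [8].

Other results on permutation tests address different regimes. Jin [15] justifies the unadjusted paired test for $d\le3$, with propensity scores below one-half. Ferman [11] treats studies with few treated units and many controls. Local permutation tests [17, 4] use bins built from the covariates, whereas the strata here also depend on the treatments. Exact tests for regression coefficients [18, 25] need no overlap, but their guarantees assume an exactly linear model.

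We ask how much overlap the stratified test needs, and how large a class of misspecifications it tolerates.

### 1.2 Outline and overview of results

We strengthen [12, Theorem 1] in three ways, leaving the test unchanged.

1) **Overlap.** Theorem 1 replaces strict overlap by an integrability condition, whose weakest form cannot be relaxed (Proposition 2). Under regularity conditions on the errors, no quantitative overlap is needed. The test then remains valid in problems where the normal approximation fails (Example 1). We know of no earlier validity result for a test after matching in which heavily reused controls make the statistic non-Gaussian.

2) **Moments.** Under strict overlap, second moments of the covariates, the errors and their products suffice. Errors that are independent of the covariates may have infinite variance.

3) **Robustness.** Theorem 2 replaces smooth parametric families by all contiguous sequences of null distributions. It assumes that the covariates have a density. Proposition 3 shows that this assumption cannot be dropped and that the radius of the neighborhoods cannot be increased in general.

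Section 2 covers the first two points and Section 3 the third. The proofs, in Appendix A, do not derive a limit distribution for the statistic. They couple the test to an infeasible test that is exact by the classical invariance argument [14]. This general strategy appears in [3, 23]. The work here lies in carrying it out for nearest-neighbor strata of uncontrolled size, and in showing that the p-value is asymptotically independent of every null score.

### 1.3 Setting

The observations are independent draws from $P$, and $d$ is fixed. As in [12], we maintain unconfoundedness and test Fisher's sharp null. We therefore let $H_0$ be the set of laws of $(X,Y,Z)$ under which $Y\perp Z\mid X$.

Write $e(x)=P(Z=1\mid X=x)$ and $q=1-e$. Let $\mathcal X_z$ be the support of $X$ given $Z=z$, and let $N_1$ be the number of treated units.

**Assumption 1.** $P\in H_0$, $0<P(Z=1)<1$, $\mathbb E\|X\|^2<\infty$, and $\operatorname{Var}(X\mid Z=1)$ is nonsingular. Moreover,
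$$Y=\gamma+\beta^\top X+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\tag{1}$$
and the conditional law $F_x$ of $\varepsilon$ given $X=x$ is almost never a point mass.

We write $\sigma^2(x)\le\infty$ for the variance of $F_x$. A parametric model $\{P_h:h\in\mathbb R^k\}$ is *smooth* if it is differentiable in quadratic mean at $h=0$.

## 2 The stratified randomization test without strict overlap

### 2.1 The test

Each treated unit $j$ is matched to the control $m(j)$ that is nearest in the sample Mahalanobis distance. Ties are broken as in [6, 12], by minimizing $|\xi_i-\xi_j|$ for independent uniform variables $\xi_i$.

Let $K_i$ be the number of treated units matched to $i$. The letter $c$ always denotes a control with $K_c\ge1$. Its stratum is $S_c=\{c\}\cup\{j:m(j)=c\}$, and $\mathcal M$ is the union of the strata.

An *assignment* $J=(J_c)$ selects one unit $J_c\in S_c$ in each stratum to be untreated. The observed assignment $J^0$ has $J^0_c=c$. The random assignment $J^*$ selects uniformly and independently across strata. Put $W_i(J)=-K_c$ if $i=J_c$, $W_i(J)=1$ for the other units of $\mathcal M$, and $W_i(J)=0$ outside $\mathcal M$. The statistics of [12] are the following.

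(R1) $\hat\tau(J)$ is the treatment coefficient in the regression of $Y$ on an intercept, $X$ and the treatment indicator under $J$, with weights $|W_i(J)|$.

(R2) $\hat\tau(J)=N_1^{-1}\sum_iW_i(J)\hat\varepsilon_i$. The residuals come from regressing $Y$ on an intercept and $X$ in $\mathcal M$, either unweighted or with weights $|W_i(J)|$.

The p-value is
$$p=\mathbb P\big(|\hat\tau(J^*)|\ge|\hat\tau(J^0)|\ \big|\ \text{data and matching}\big).\tag{2}$$
Empty treatment groups and singular matrices occur with vanishing probability, so the conventions used for them do not matter.

### 2.2 Validity and robustness

The next assumption trades overlap against regularity of the errors.

**Assumption 2.** One of the following holds.

(A) *Integrable overlap.* For some $r,r'\in[1,\infty]$ with $1/r+1/r'=1$,
$$1/q(X)\in L^{2r-1}\quad\text{and}\quad(1+\|X\|^2)\,\sigma^2(X)\in L^{r'}.$$

(B) *Common support.* $\mathcal X_1$ is a compact subset of $\mathcal X_0$. On $\mathcal X_0$, the laws $F_x$ are atomless, have finite variance, and are continuous in $x$ in the 2-Wasserstein distance.

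(C) *No overlap.* The error is independent of $X$, atomless, and in the domain of attraction of a stable law of index $a\in(1,2]$. Either $\mathcal X_1\subset\mathcal X_0$, or $X$ has a Lebesgue density given $Z=0$. The statistic is the unweighted version of (R2).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every smooth parametric model $\{P_h\}\subset H_0$ with $P_0=P$, every $C<\infty$ and every $\alpha\in(0,1)$,*
$$\sup_{\|h\|\le C/\sqrt n}\big|\mathbb P_h(p<\alpha)-\alpha\big|\to0.\tag{3}$$

The hypotheses of [12, Theorem 1] imply (A) with $r=\infty$, so that theorem is a special case. Finite values of $r$ cover Gaussian covariates with a logistic propensity score whenever $\varepsilon$ has more than two moments. When $X$ and $\sigma^2(X)$ are bounded, $r=1$ requires only $\mathbb E[1/q(X)]<\infty$.

Under (B), the propensity score may approach one arbitrarily fast. Under (C), the two groups may have disjoint supports. The tail condition in (C) holds for every law with finite variance, and for Student laws with more than one degree of freedom.

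No test can separate treatment from confounding when the supports are disjoint. The stratified test is consistent as soon as the propensity score is below one.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and replace each $Y_i$ by $Y_i+\tau_nZ_i$. If $q(X)>0$ almost surely and $\tau_n\equiv\tau\ne0$, then $p\to0$ in probability. Under (A), it suffices that $\sqrt n|\tau_n|\to\infty$.*

### 2.3 The failure of the normal approximation

When overlap is poor, the single term $K_c\varepsilon_c$ can be a non-negligible part of the statistic. The null distribution then depends on the whole error law near $X_c$. However, a control with large $K_c$ shares its stratum with many treated units, whose errors have nearly that law. Permuting within the stratum reproduces the non-Gaussian term.

**Example 1.** *(A few dominant controls).* Let $P(Z=1)=1/2$. Let $X$ be uniform on $(0,1)$ among controls and have density $(1-\zeta)x^{-\zeta}$ among treated units, where $1/2<\zeta<1$. Let $\varepsilon$ be uniform on $(-\sqrt3,\sqrt3)$ and independent of $X$. Condition (B) holds, so (3) holds for (R1) and (R2).

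Here $\hat\tau$ is of order $n^{\zeta-1}$. The leading term of $N_1\hat\tau(J^0)$ has conditional variance $\sum_iW_i(J^0)^2$. The Wald test that uses this exact variance is not asymptotically valid: for some $\alpha$, the limit superior of its rejection probability exceeds $\alpha$.

### 2.4 How much overlap is needed

Without regularity of the errors, $\mathbb E[1/q(X)]<\infty$ cannot be replaced by any weaker moment condition.

**Proposition 2.** *Let $\phi\ge0$ satisfy $\phi(u)/u\to0$ as $u\to\infty$. There is a distribution satisfying Assumption 1, with $X\in[0,1]$, $q>0$, $\mathbb E\,\phi(1/q(X))<\infty$ and Gaussian errors of variance at most one, such that for (R1) and (R2),*
$$\limsup_{n\to\infty}\mathbb P(p<\alpha)=1\quad\text{for every }\alpha\in(0,1).$$

In the construction, (B) fails only because $\sigma^2$ is discontinuous at one point.

## 3 Robustness to all contiguous misspecification

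A smooth parametric model fixes finitely many directions of misspecification before $n$ grows. It does not cover a perturbation $g_n(X)/\sqrt n$ in which $g_n$ varies on the scale of the matching distances. Such a perturbation is just as hard to detect, and matched units need not have similar values of $g_n$. Nevertheless, the test tolerates it.

**Theorem 2.** *Suppose Assumption 1 and condition (A) hold, and that $X$ has a Lebesgue density. Let $Q_n\in H_0$ be any sequence such that $Q_n^n$ is contiguous with respect to $P^n$. Then $Q_n^n(p<\alpha)\to\alpha$ for every $\alpha\in(0,1)$. In particular, for every $C<\infty$,*
$$\sup_{Q\in H_0:\ \mathrm{KL}(Q\|P)\le C/n}\big|Q^n(p<\alpha)-\alpha\big|\to0.\tag{4}$$

The density of $X$ and the propensity score need only be measurable. No overlap, moment or smoothness condition is placed on $Q_n$.

**Proposition 3.** *In each case below, $Y\sim N(0,1)$ independently of $(X,Z)$, strict overlap holds, and (4) fails through overrejection at some level $\alpha$.*

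*(a) $X$ has the Cantor distribution, $e\equiv1/2$, and $C$ is large enough.*

*(b) $C$ is replaced by any given sequence $C_n\to\infty$, $X$ is uniform on $(0,1)$, and $e$ is a suitable function with values in $[1/4,3/4]$.*

## 4 Discussion

Under strict overlap, the stratified randomization test and the Wald test have similar guarantees [12, 13]. Our results separate them. The permutation distribution adapts to poor overlap and heavy tails without a trimming threshold or an estimate of a tail index.

Some restrictions remain. The center $P$ must have a linear regression, and Proposition 3(b) shows that larger neighborhoods require further assumptions. The convergence is not claimed to be uniform in $P$. Condition (C) covers only the unweighted statistic, and Theorem 2 is proved only under (A).

## A Proofs of main results

Assumption 1 is in force throughout. Let $\mathcal F$ be generated by $(X_i,Z_i,\xi_i)_{i\le n}$. "With high probability" means with probability tending to one, and $C$ is a constant that may change from line to line. A statement about an unspecified assignment $J$ is asserted for both $J^0$ and $J^*$.

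For $i\in S_c$ we have $\mathbb E[W_i(J^*)^2\mid\mathcal F]=K_c$. For any numbers $y_i$,
$$\sum_iW_i(J)y_i=\sum_c\sum_{j\in S_c}(y_j-y_{J_c}).\tag{5}$$
If $J=J^*$ and the $y_i$ are $\mathcal F$-measurable, (5) has conditional mean zero and conditional variance at most $\sum_c|S_c|\sum_{j\in S_c}y_j^2$.

### A.1 Technical lemmas

**Lemma 1.** *(Esseen's inequality, [9]). Let $V_1,\dots,V_k$ be independent, with independent copies $V_i'$. For an absolute constant $C$ and all $L>0$,*
$$\sup_y\mathbb P\Big(\Big|\sum_iV_i-y\Big|\le L\Big)\le C\Big(\sum_i\mathbb E\min\{1,(V_i-V_i')^2/L^2\}\Big)^{-1/2}.$$

**Lemma 2.** *Let $H^2=\int(\sqrt{dQ}-\sqrt{dP})^2$. If $|f|\le1$ and $\mathbb E_P[f\mid X]=0$, then $\|\mathbb E_Q[f\mid X]\|_{L^2(Q)}\le3H$.*

*Proof.* Let $g=\mathbb E_Q[f\mid X]$, chosen so that $|g|\le1$. Since $\mathbb E_P[gf]=0$,
$$\|g\|_{L^2(Q)}^2=\int gf\,(\sqrt{dQ}-\sqrt{dP})\{2\sqrt{dQ}-(\sqrt{dQ}-\sqrt{dP})\}\le2H\|g\|_{L^2(Q)}+H^2.$$
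Solving this quadratic inequality gives the claim. ∎

Let $\delta_j=\|X_j-X_{m(j)}\|$ for treated units and $\delta_j=0$ for controls.

**Lemma 3.** *(i) $\sum_j\delta_j=O_P(n)$. If $\mathcal X_1\subset\mathcal X_0$, then $\sum_j\delta_j=o_P(n)$. If $\mathcal X_1$ is also compact, then $\max_j\delta_j=o_P(1)$.*

*(ii) Suppose $\mathcal X_1\subset\mathcal X_0$, or $X$ has a density given $Z=0$. For each $\eta>0$, only $o_P(n)$ strata contain a unit with $\delta_j>\eta$.*

*Proof.* Since $\operatorname{Var}(X)$ is nonsingular, with high probability the Mahalanobis and Euclidean norms are within a fixed factor $\kappa$ of each other. Let $d_n(x)$ be the Euclidean distance from $x$ to the nearest control. These functions are 1-Lipschitz and converge almost surely to $\operatorname{dist}(x,\mathcal X_0)$, hence uniformly on bounded sets. Moreover,
$$\delta_j\le\kappa^2d_n(X_j)\le\kappa^2(\|X_j\|+d_n(0)).$$
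Part (i) follows by treating $\|X_j\|\le R$ and $\|X_j\|>R$ separately and letting $R\to\infty$. It implies (ii) when $\mathcal X_1\subset\mathcal X_0$.

For the density case, suppose $j\in S_c$ and $\delta_j>\eta>t>0$. The open Mahalanobis ball about $X_j$ with $X_c$ on its boundary contains no control. It contains the open Euclidean ball of radius $t/\kappa^2$ about the point of the segment $[X_c,X_j]$ at distance $t$ from $X_c$. So, with high probability, every such $X_c$ of norm at most $R$ lies in
$$E_t=\{x:\operatorname{dist}(y,\mathcal X_0)\ge t/(2\kappa^2)\text{ for some }y\text{ with }\|y-x\|\le t\}.$$
A Lebesgue density point of $\mathcal X_0$ lies outside $E_t$ for all small $t$. Hence $P(X\in E_t,Z=0)\to0$ as $t\to0$. Apply the law of large numbers, then let $t\to0$ and $R\to\infty$. ∎

Condition (A) implies $q>0$ almost surely, and hence $\mathcal X_1\subset\mathcal X_0$. Thus (ii) always applies under Assumption 2. The next proof uses Lipschitz approximation as in [12, Lemma 20].

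**Lemma 4.** *Suppose Assumption 2 holds. If $f$ takes values in a separable Hilbert space and $\mathbb E\|f(X)\|^2<\infty$, then*
$$\sum_c\max_{j\in S_c}\|f(X_j)-f(X_c)\|^2=o_P(n).$$

*Proof.* For bounded $L$-Lipschitz $g$, Lemma 3(ii) and the disjointness of the strata bound the sum by
$$4\sum_i\|(f-g)(X_i)\|^2+2nL^2\eta^2+o_P(n).$$
Such functions $g$ are dense in $L^2$, and $\eta$ is arbitrary. ∎

Without strict overlap, strata can be very large. Their total $q$-mass is nevertheless always moderate. Put $\nu_j=\sum_{i\in S_c}q(X_i)$ if $j\in S_c$, and $\nu_j=0$ if $j\notin\mathcal M$.

**Lemma 5.** *For each $k>0$, $\mathbb E[\nu_j^k\mid X_1,\dots,X_n]$ is bounded by a constant depending only on $k$ and $d$. Consequently, for $f\ge0$ and with $0/0=0$,*
$$\mathbb E\sum_c\Big(\sum_{j\in S_c}f(X_j)\Big)^2\le Cn\,\mathbb E[f(X)^2/q(X)].\tag{6}$$

*Proof.* Condition on all $X_i$ and $\xi_i$, so that the treatments are independent. Let $\hat\Sigma$ be the matrix defining the distance. For small enough $t>0$, the matching is Euclidean nearest-neighbor matching of the fixed points $y_i=(\hat\Sigma^{-1/2}X_i,t\xi_i)\in\mathbb R^{d+1}$.

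Suppose we reveal treatments along a fixed list of units and stop at the first control. The revealed $q$-mass exceeds $1+u$ with probability at most $e^{-u}$, because $\prod_i\{1-q(X_i)\}\le\exp\{-\sum_iq(X_i)\}$.

First run this scan in order of distance from $y_j$, beginning with $j$. If $j\in S_c$, it stops at $c$. Next, following Stone [22], partition space into finitely many cones at $y_c$, each of angular diameter less than $\pi/3$. In each cone, scan the unrevealed units in order of distance from $y_c$. A unit beyond the first control in its cone is closer to that control than to $c$. Hence every unit of $S_c$ is revealed. The tail bound holds for each cone conditionally on the first scan, which proves the first claim.

By Cauchy–Schwarz, the sum in (6) is at most $\sum_j\nu_jf(X_j)^2/q(X_j)$. This proves the second claim. ∎

For a function $v\ge0$, define
$$L_M(v)=\sum_{c:\,|S_c|>M}\Big\{|S_c|^2v(X_c)+|S_c|\sum_{j\in S_c}v(X_j)\Big\}.$$

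**Lemma 6.** *Suppose (A) holds and $v(X)\in L^{r'}$. Then $\sup_nn^{-1}\mathbb EL_M(v)$ is finite for $M=0$ and tends to zero as $M\to\infty$. In particular, $\sum_cK_c^2=O_P(n)$ and $\max_cK_c=o_P(\sqrt n)$.*

*Proof.* If $r=\infty$, then $q\ge q_0>0$ and
$$L_M(v)\le2\sum_jv(X_j)(\nu_j/q_0)^2\,\mathbb I\{\nu_j>q_0M\},$$
so Lemma 5 applies. If $r<\infty$, Hölder's inequality and $r+1\le2r$ give
$$n^{-1}\mathbb EL_M(v)\le2\|v(X)\|_{r'}\Big(n^{-1}\mathbb E\sum_{|S_c|>M}|S_c|^{2r}\Big)^{1/r}.$$
Put $R_j=2\nu_j/q(X_j)$. At least half the units of $S_c$ have $q(X_j)$ at most twice the stratum average, that is, $R_j\ge|S_c|$. By Lemma 5, the quantity in parentheses is therefore at most
$$2\,\mathbb E\big[R_1^{2r-1}\mathbb I\{R_1>M\}\big]\le C\,\mathbb E\big[q(X)^{1-2r}\min\{1,1/(Mq(X))\}\big].$$
Dominated convergence proves the first claim. The second follows by taking $v\equiv1$. ∎

### A.2 Proof of Theorem 1

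We compare the statistic with an ideal one whose errors are exchangeable within strata. Lemma 7 shows that the two are close. Lemma 8 shows that the difference rarely changes the comparison in (2). Lemma 9 is used to pass from $P$ to $P_h$.

#### A.2.1 Preparation

Fix one condition of Assumption 2 that holds. Under (A) or (B), let $\psi(u)=u^2$. Under (C), let $\psi(u)=\mathbb E\min\{u^2\varepsilon^2,u|\varepsilon|\}$. In all cases,
$$\min(\lambda,\lambda^2)\,\psi(u)\le\psi(\lambda u)\le\max(\lambda,\lambda^2)\,\psi(u)\qquad(\lambda,u\ge0).\tag{7}$$
Define the random scale $s$ by $\sum_c\psi(K_c/s)=1$. Under (A) or (B), $s^2=\sum_cK_c^2\ge N_1$. In general, (7) gives $N_1\psi(1/s)\le1$, so $s\to\infty$ in probability.

We need two facts under (C). First, $\mu_2(t)=\mathbb E[\varepsilon^2;|\varepsilon|\le t]$ is regularly varying with index $2-a$, and $t\,\mathbb E[|\varepsilon|;|\varepsilon|>t]/\mu_2(t)\to(2-a)/(a-1)$; see [10, Section XVII.5]. Thus, as $u\to0$,
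$$\psi(u)\sim\frac{u^2\mu_2(1/u)}{a-1},\qquad\frac{\psi(Mu)}{\psi(u)}\to M^a.\tag{8}$$
Second, for constants $b_i$,
$$\mathbb P\Big(\Big|\sum_ib_i\varepsilon_i\Big|>1\Big)\le4\sum_i\psi(|b_i|).\tag{9}$$
To see this, split each term according to whether $|b_i\varepsilon_i|\le1$ and center both parts. Then apply Chebyshev's inequality to the small parts and Markov's inequality to the large ones.

Construct the errors as $\varepsilon_i=F_{X_i}^{-1}(U_i)$, where the $U_i$ are independent uniform variables, independent of $\mathcal F$ and $J^*$. The ideal errors and statistic are
$$\tilde\varepsilon_j=F^{-1}_{X_c}(U_j)\quad(j\in S_c),\qquad T(J)=\sum_{i\in\mathcal M}W_i(J)\tilde\varepsilon_i.$$

**Lemma 7.** *Under Assumption 2, $T(J)=O_P(s)$ and*
$$N_1\hat\tau(J)=\sum_iW_i(J)\varepsilon_i+o_P(s)=T(J)+o_P(s).$$

*Proof.* Let $\mathbf x_i=(1,X_i)$. Let $\omega_i$ be the regression weight, which is either $\mathbb I\{i\in\mathcal M\}$ or $|W_i(J)|$. Put
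$$G=\sum_i\omega_i\mathbf x_i\mathbf x_i^\top,\qquad\Delta=\sum_iW_i(J)\mathbf x_i,\qquad\theta=G^{-1}\Delta.$$
For any outcome vector $y$, least-squares algebra gives
$$N_1\hat\tau(J;y)=\rho\Big\{\sum_iW_i(J)y_i-\theta^\top\sum_i\omega_i\mathbf x_iy_i\Big\},\tag{10}$$
with $\rho=1$ for (R2) and $\rho=\{1-\theta^\top\Delta/(2N_1)\}^{-1}$ for (R1). This vanishes when $y$ is affine in $X$, so we may take $y=\varepsilon$.

We have $G\succeq\sum_{Z_i=1}\mathbf x_i\mathbf x_i^\top$, and (5) gives $\mathbb E[\|\Delta\|\mid\mathcal F]\le2\sum_j\delta_j$. Hence
$$\|\theta\|=O_P\Big(n^{-1}\sum_j\delta_j\Big).\tag{11}$$
By Lemma 3, $\theta=O_P(1)$. If $\mathcal X_1\subset\mathcal X_0$, then $\theta=o_P(1)$, $\theta^\top\Delta=o_P(n)$ and $\rho=1+o_P(1)$.

*Conditions (A) and (B).* We claim that
$$\sum_i\mathbb E[W_i(J)^2\mid\mathcal F]\,\|\mathbf x_i\|^2\sigma^2(X_i)=O_P(s^2).\tag{12}$$
Under (A), this follows from Lemma 6. Under (B), Lemma 3 places all matched units in a fixed compact subset of $\mathcal X_0$ with high probability, and $\sum_iW_i(J)^2\le2s^2$.

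By (12) and Chebyshev's inequality, both sums in (10) are $O_P(s)$. This proves the first equality.

For the second, view $f(x)=F_x^{-1}$ as an element of $L^2(0,1)$, so that $\|f(x)-f(x')\|$ is the 2-Wasserstein distance. Since $\tilde\varepsilon_c=\varepsilon_c$, the second moment of $\sum_iW_i(J)(\varepsilon_i-\tilde\varepsilon_i)$ given $\mathcal F$ is at most
$$\sum_cK_c\sum_{j\in S_c}\|f(X_j)-f(X_c)\|^2.$$
Under (B), this is $o_P(s^2)$ by uniform continuity and $\max_j\delta_j=o_P(1)$. Under (A), strata of size at most $M$ contribute $o_P(n)$ by Lemma 4, and the others contribute at most $2L_M(\sigma^2)$. The total is $o_P(n)$ by Lemma 6.

*Condition (C).* Here $\tilde\varepsilon_i=\varepsilon_i$ and $\rho=1$. Since $\sum_i\psi(|W_i(J)|/s)\le2$, (7) and (9) give $T(J)=O_P(s)$. They also give, with $\lambda=\|\theta\|/\eta$,
$$\mathbb P\Big(\Big|\theta^\top\sum_{i\in\mathcal M}\mathbf x_i\varepsilon_i\Big|>\eta s\ \Big|\ \mathcal F,J\Big)\le4\max(\lambda,\lambda^2)\,\psi(1/s)\sum_i\|\mathbf x_i\|^2.$$
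If $\mathcal X_1\subset\mathcal X_0$, the bound vanishes because $\lambda=o_P(1)$ and $n\psi(1/s)=O_P(1)$.

Otherwise, it suffices to show that $n\psi(1/s)=o_P(1)$. For some $b>0$, with high probability at least $2bn$ treated units are farther than $b$ from $\mathcal X_0$. By Lemma 3(ii), they lie in $o_P(n)$ strata. For each fixed $M$, strata with $K_c\ge M$ thus hold at least $bn$ treated units with high probability. By (7) and (8),
$$1\ge\sum_{K_c\ge M}\frac{K_c}M\,\psi(M/s)\ge bM^{a-1}\,n\psi(1/s)\,\{1+o_P(1)\}.$$
Since $a>1$ and $M$ is arbitrary, the claim follows. ∎

**Lemma 8.** *Under Assumption 2,*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\Big(\big||T(J^*)|-|T(J^0)|\big|\le\eta s\Big)=0.$$

*Proof.* It is enough to treat $V=T(J^0)\pm T(J^*)$ for each fixed sign. Given $\mathcal F$, $J^*$ and the $U_j$ of treated units, $V$ is a constant plus $\sum_cb_c\varepsilon_c$, where $b_c=-K_c\pm W_c(J^*)$.

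Call $c$ *good* if $|b_c|\ge K_c/2$. If $K_c\ge2$, this holds whenever $J_c^*\ne c$. If $K_c=1$, it holds for one of the two choices of $J_c^*$. Given $\mathcal F$, controls are therefore good independently, with probabilities at least $K_c/(K_c+1)\ge1/2$.

For independent $\varepsilon,\varepsilon'\sim F_x$, put
$$\chi_x(u)=\mathbb E\min\{1,u^2(\varepsilon-\varepsilon')^2\},\qquad D(t)=\sum_c\chi_{X_c}\Big(\frac{K_c}{ts}\Big).$$
By Chebyshev's inequality, good controls contribute at least $D(t)/4$ to this sum, except with conditional probability at most $4/D(t)$. Since $\chi_x(u/2)\ge\chi_x(u)/4$, Lemma 1 yields
$$\mathbb P(|V|\le ts\mid\mathcal F)\le CD(t)^{-1/2}.\tag{13}$$

Under (A), $D(t)\ge(ts)^{-2}\sum_c\chi_{X_c}(1)$ once $ts\ge1$. We have $s^2=O_P(n)$, and there are at least $N_1^2/s^2$ strata. The number of strata divided by $n$ is thus bounded away from zero in probability. Because $\chi_X(1)>0$ almost surely, the same is true of $s^{-2}\sum_c\chi_{X_c}(1)$. Now take $t=\eta$ in (13).

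Under (B) or (C), there is a constant $b>0$ such that, with high probability, $\chi_{X_c}(u)\ge b\psi(u)$ for all $c$ and all $u\le1$. Under (B), this follows from $\chi_x(u)\ge u^2\chi_x(1)$ and compactness. Under (C), it follows from (8) and
$$\chi_x(u)\ge\tfrac14u^2\,\mathbb E\big[(\varepsilon-\varepsilon')^2;\ |\varepsilon|,|\varepsilon'|\le1/u\big]\sim\tfrac12u^2\mu_2(1/u).$$
The laws $F_{X_c}$ also belong, with high probability, to a fixed weakly compact family of atomless laws. The largest mass $\Omega(t)$ that any member gives to an interval of radius $t$ therefore tends to zero with $t$.

Take $t=\sqrt\eta<1$. If every $K_c\le ts$, then $D(t)\ge b/t$ by (7), and (13) is at most $C\sqrt t$. Otherwise some $K_c>ts$. That control is good with probability at least $1-1/(ts)$. When it is good, conditioning on all other variables bounds the probability of $|V|\le\eta s$ by $\Omega(2t)$. The limit superior is thus at most $C\sqrt t+\Omega(2t)$, which tends to zero with $\eta$. ∎

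**Lemma 9.** *The score of a smooth model $\{P_h\}\subset H_0$ has the form $\ell=\ell_1(X,Z)+\ell_2(X,Y)$, with both terms square-integrable.*

*Proof.* Let $g(X,Y)$ be bounded with $\mathbb E[g\mid X]=0$. By conditional independence under $P_h$ and Lemma 2,
$$\mathbb E_h[(Z-e(X))g]=\mathbb E_h\big[\mathbb E_h[Z-e(X)\mid X]\ \mathbb E_h[g\mid X]\big]=O(\|h\|^2).$$
Differentiating at zero gives $\mathbb E[\ell\,(Z-e(X))g]=0$. Put $\ell_1=\mathbb E[\ell\mid X,Z]$ and $\ell_2=\ell-\ell_1$. Then
$$e(X)q(X)\{\ell_2(X,Y,1)-\ell_2(X,Y,0)\}$$
is orthogonal to every such $g$ and has mean zero given $X$, so it vanishes. Thus $\ell_2$ does not depend on $Z$ where $0<e(X)<1$. Elsewhere, $Z$ is a function of $X$. ∎

#### A.2.2 Proof of the Theorem

*Proof.* For an assignment $J$, let $\tilde p(J)$ be the fraction of assignments $J'$ with $|T(J')|\ge|T(J)|$. Lemmas 7 and 8 give $\mathbb E|p-\tilde p(J^0)|\to0$.

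Consider exchanging $U_c$ and $U_{J_c^*}$ in every stratum. This swap preserves the law of $(U_i)$ given $\mathcal F$ and $J^*$. It permutes the values $T(J')$ among the assignments, and it turns $T(J^0)$ into $T(J^*)$. Hence it turns $\tilde p(J^0)$ into $\tilde p(J^*)$.

Let $\pi_n$ be the largest atom of $|T(J^*)|$ given $\mathcal F$ and $(U_i)$. Let $J^{**}$ be a conditionally independent copy of $J^*$. By the swap and Lemma 8,
$$\mathbb E\pi_n^2\le\mathbb P(|T(J^{**})|=|T(J^*)|)=\mathbb P(|T(J^{**})|=|T(J^0)|)\to0.$$
Given $\mathcal F$ and $(U_i)$, the probability of $\tilde p(J^*)<\alpha$ lies in $[\alpha-\pi_n,\alpha]$.

By a subsequence argument, it suffices to prove (3) along sequences with $\sqrt n\,h_n\to h$. Let $\Lambda=n^{-1/2}\sum_ih^\top\ell(X_i,Y_i,Z_i)$, and let $\Lambda'$ be its value after the swap. By Lemma 9, only the terms $h^\top\ell_2(X_i,Y_i)=:\lambda(X_i,U_i)$ change. With $D_c=\lambda(X_c,\cdot)-\lambda(X_{J_c^*},\cdot)$,
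$$\Lambda'-\Lambda=n^{-1/2}\sum_c\{D_c(U_{J_c^*})-D_c(U_c)\}.$$
Given $\mathcal F$ and $J^*$, this has mean zero and variance at most $2n^{-1}\sum_c\|D_c\|^2_{L^2(0,1)}$. That variance is $o_P(1)$ by Lemma 4. For bounded Lipschitz $g$, it follows that
$$\begin{aligned}\mathbb E[\mathbb I\{\tilde p(J^0)<\alpha\}g(\Lambda)]&=\mathbb E[\mathbb I\{\tilde p(J^*)<\alpha\}g(\Lambda')]\\&=\mathbb E[\mathbb I\{\tilde p(J^*)<\alpha\}g(\Lambda)]+o(1)\\&=\alpha\,\mathbb Eg(\Lambda)+o(1).\end{aligned}$$
Under $P$, the pair $(p,\Lambda)$ therefore converges to a uniform variable and an independent centered normal variable.

The likelihood ratio $dP_{h_n}^n/dP^n$ equals $\exp\{\Lambda-\operatorname{Var}(\Lambda)/2+o_P(1)\}$ by [24, Theorem 7.2]. Its limit has mean one and is independent of the limit of $p$. Le Cam's third lemma [24, Theorem 6.6] obtains the limit law under $P_{h_n}$ by reweighting with this limit. Hence $p$ is also asymptotically uniform under $P_{h_n}$. ∎

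### A.3 Proof of Proposition 1

*Proof.* Both hypotheses imply $\mathcal X_1\subset\mathcal X_0$. Apply (10) with $y=Z$. The first sum equals $N_1$ at $J^0$, and has conditional mean zero and variance $N_1$ at $J^*$. By Cauchy–Schwarz, the regression term has absolute value at most $(2N_1\theta^\top\Delta)^{1/2}=o_P(n)$. By linearity and Lemma 7, $p\to0$ whenever $n|\tau_n|/s\to\infty$ in probability.

Under (A), $s=O_P(\sqrt n)$. If $q>0$ almost surely, applying (6) to $f=\mathbb I\{q\ge\eta\}$ and letting $\eta\to0$ gives $\max_cK_c=o_P(n)$. Since $\psi(u)/u\to0$ as $u\to0$, we get $\sum_c\psi(K_c/(\eta n))=o_P(1)$ for every $\eta>0$. Thus $s=o_P(n)$. ∎

### A.4 Details for Example 1

There are $O_P(n^\zeta)$ units in $(0,1/n]$, and $\mathbb E[\mathbb I\{X>1/n\}/q(X)]=O(n^{2\zeta-1})$. By (6), $s=O_P(n^\zeta)$.

The leftmost control lies at a position of exact order $1/n$ in probability. All treated units to its left are matched to it, and their number has exact order $n^\zeta$. Hence $\max_cK_c/s$ is bounded away from zero in probability.

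Write $W_i=W_i(J^0)$. By Lemma 7, the Wald statistic equals $V_n+o_P(1)$, where $V_n=\sum_iW_i\varepsilon_i/(\sum_iW_i^2)^{1/2}$. The $V_n$ are uniformly sub-Gaussian with variance one, and
$$\mathbb EV_n^4=3-\tfrac65\,\mathbb E\Big[\sum_iW_i^4\Big/\Big(\sum_iW_i^2\Big)^2\Big]$$
stays bounded away from 3.

Let $V$ be a subsequential limit and $N$ a standard normal variable. Then $|V|$ and $|N|$ have equal second moments but different laws. So $\mathbb P(|V|>t)>\mathbb P(|N|>t)$ for some $t>0$, and the Wald test overrejects at level $\alpha=\mathbb P(|N|>t)$.

### A.5 Proof of Proposition 2

*Proof.* Let $Y\mid X,Z\sim N(0,\sigma^2(X))$, with the following design for $k\ge1$.

| $x$ | $P(X=x)$ | $q(x)$ | $\sigma^2(x)$ |
|---|---|---|---|
| $a_k=2\cdot4^{-k}$ | $k/\sqrt{n_k}$ | $1/(k^2\sqrt{n_k})$ | $k^{-5}$ |
| $b_k=4^{-k}$ | $k/n_k$ | $1$ | $1$ |
| $0$ | the remainder | $1/2$ | $1$ |

Choose the integers $n_k$ inductively, growing so fast that:

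- $\sum_kk/\sqrt{n_k}\le1/4$ and $n_k\sum_{l>k}l/\sqrt{n_l}\to0$;
- $\sum_kk^3\phi(u_k)/u_k<\infty$, where $u_k=k^2\sqrt{n_k}$;
- with high probability, a sample of size $n_k$ has a control at each of $a_1,\dots,a_{k-1}$.

Then $\mathbb E\,\phi(1/q)<\infty$ and $\mathbb E[\sigma^2/q]<\infty$.

Take $n=n_k$. With high probability, there are between $k\sqrt n/2$ and $2k\sqrt n$ units at $a_k$, all treated, and between $1$ and $2k$ controls at $b_k$. The former are matched to the latter, and all other matches are exact. Let $t^2$ be the sum of $K_c^2$ over the controls at $b_k$. By Cauchy–Schwarz, $t^2\ge kn/8$.

For every assignment, $\|\Delta\|\le2k4^{-k}\sqrt n$. Hence $\rho=1+o_P(1)$, and the regression term in (10) is $o_P(\sqrt n)$.

Given $\mathcal F$, the sum $\sum_iW_i(J^0)\varepsilon_i$ is centered normal with variance at least $t^2$. In contrast, $\sum_iW_i(J^*)\varepsilon_i$ has conditional second moment
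$$\sum_cK_c\sum_{j\in S_c}\sigma^2(X_j)\le k^{-5}t^2+n+\sum_c\Big(\sum_{j\in S_c}\sigma(X_j)\Big)^2.$$
The last sum is $O_P(n)$ by (6), so this is $o_P(t^2)$. Therefore $p\to0$ in probability along $(n_k)$. ∎

### A.6 Proof of Theorem 2

#### A.6.1 Preparation

Write $W_i=W_i(J^0)=Z_i-K_i$. The next lemma shows that matching balances any bounded function, even one that changes with $n$. Its local calculation is related to the analyses of Voronoi cells in [7, 21].

**Lemma 10.** *If $X$ has a density and $q(X)>0$ almost surely, then*
$$\sup_{|g|\le1}\mathbb E\Big|n^{-1}\sum_iW_i\,g(X_i)\Big|\to0.$$

*Proof.* For $R\ge1$, let $K_i^R$ count the treated units $j$ matched to $i$ with $\delta_j\le Rn^{-1/d}$. Put $W_i^R=Z_i-\min(K_i^R,R)$, so that $W_i^R\ge W_i$. Let $f_z$ be the Lebesgue density of $P(X\in\cdot\,,Z=z)$.

Condition on $X_1=x_1$ and $X_2=x_2$, where these are distinct Lebesgue points of $f_0$ and $f_1$ at which $f_0>0$. For $k=1,2$, consider the marked points $(n^{1/d}(X_i-x_k),Z_i)$, $i\ge3$. Each falls in a bounded set $B$ with mark $z$ with probability $\{f_z(x_k)\operatorname{vol}(B)+o(1)\}/n$. The two point processes therefore converge jointly to independent Poisson processes, in which mark $z$ has constant intensity $f_z(x_k)$. Also $\hat\Sigma\to\operatorname{Var}(X)$.

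When $\hat\Sigma$ is near its limit, $W_k^R$ is determined by $Z_k$, $\hat\Sigma$ and the rescaled points in a fixed ball. It is almost surely continuous at the limiting configuration, which has no ties. Thus
$$\mathbb E[W_1^R\mid X_1]\to w_R(X_1),\qquad\mathbb E[W_1^RW_2^R\mid X_1,X_2]\to w_R(X_1)w_R(X_2)$$
almost surely. Here $w_R(x)=e(x)-q(x)\,\mathbb E\min(K^R_x,R)$, and $K_x^R$ is the count for a control added at the origin of the Poisson process.

Let $v(u)$ be the volume of the limiting Mahalanobis ball about $u$ with the origin on its boundary. By monotone convergence, as $R\to\infty$,
$$\mathbb E\min(K_x^R,R)\uparrow\int f_1(x)e^{-f_0(x)v(u)}\,du=\frac{f_1(x)}{f_0(x)}=\frac{e(x)}{q(x)}.$$
Hence $w_R\downarrow0$.

Uniformly over $|g|\le1$, exchangeability gives
$$\mathbb E\Big|n^{-1}\sum_iW_i^Rg(X_i)\Big|^2\le\frac{R^2}n+\mathbb E\big|\mathbb E[W_1^RW_2^R\mid X_1,X_2]\big|\to\{\mathbb Ew_R(X)\}^2.$$
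Since $\sum_iW_i=0$ whenever a control exists, $\mathbb EW_1\to0$. Therefore $\mathbb E|W_1^R-W_1|=\mathbb EW_1^R-\mathbb EW_1\to\mathbb Ew_R(X)$. The limit superior in the lemma is at most $2\,\mathbb Ew_R(X)$, which vanishes as $R\to\infty$. ∎

#### A.6.2 Proof of the Theorem

*Proof.* Contiguity implies $nH^2(Q_n,P)=O(1)$. Otherwise the affinity $(1-H^2/2)^n$ of the product measures would vanish along a subsequence.

Let $F_x^n$ be the conditional law of $Y-\gamma-\beta^\top X$ under $Q_n$. Draw the $(X_i,Z_i)$ from $Q_n$ and set
$$\varepsilon_i^n=(F^n_{X_i})^{-1}(U_i),\qquad\varepsilon_i=F_{X_i}^{-1}(U_i).$$
The data with errors $\varepsilon_i^n$ have law $Q_n^n$. The law of $(X_i,Z_i,U_i)_{i\le n}$ is also contiguous with respect to its counterpart under $P$. So $o_P$ statements transfer to both.

The same is true of statements of the form $\lim_M\limsup_n\mathbb P(A_{n,M})=0$. Indeed, if such a statement failed to transfer, a diagonal sequence of events would violate contiguity. In particular, $s$ still has exact order $\sqrt n$.

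It suffices to prove
$$\sum_iW_i(J)(\varepsilon_i^n-\varepsilon_i)=o_P(\sqrt n).\tag{14}$$
Given (14), Lemmas 7 and 8 imply $p-\tilde p(J^0)=o_P(1)$. The swap argument holds for any law of the $(X_i,Z_i)$, and $\pi_n=o_P(1)$ by contiguity, so $\tilde p(J^0)$ is asymptotically uniform.

*Truncation.* Let $[y]$ be $y$ clipped to $[-M,M]$, and put $r_M(x,y)=y-[y]+\int[u]\,dF_x(u)$. Under $P$, $r_M(X,\varepsilon)$ has conditional mean zero, and for every $M'\ge1$,
$$\mathbb E\Big|\sum_iW_i(J)\,r_M(X_i,\varepsilon_i)\Big|^2\le nM'^2\,\mathbb E[\varepsilon^2;|\varepsilon|>M]+\mathbb EL_{M'}(\sigma^2).$$
By Lemma 6, this sum divided by $\sqrt n$ vanishes in probability as $n\to\infty$ and then $M\to\infty$. By contiguity, the same holds in the coupling for both sets of errors. We may therefore fix $M$ and replace $\varepsilon_i^n-\varepsilon_i$ in (14) by $D_i=[\varepsilon_i^n]-[\varepsilon_i]$.

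*Fluctuations.* Given $\mathcal F$, the $D_i$ are independent, and $\mathbb E[|D_i|\mid\mathcal F]=t_n(X_i)$, where
$$t_n(x)=\int_{-M}^M|F_x^n(u)-F_x(u)|\,du.$$
Apply Lemma 2 to $\mathbb I\{\varepsilon\le u\}-F_X(u)$ and use Minkowski's inequality. This gives $\|t_n\|_{L^2(Q_n)}\le6MH(Q_n,P)$, so $B_n=\sum_it_n(X_i)^2=O_P(1)$. Given $\mathcal F$ and $J$, the variance of $\sum_iW_i(J)D_i$ is at most
$$2M\sum_iW_i(J)^2t_n(X_i)\le2M\max_cK_c\,(2s^2B_n)^{1/2}=o_P(n).$$

*Means.* Write $\mathbb E[D_i\mid\mathcal F]=g_n(X_i)$, so that $|g_n|\le t_n$. It remains to bound $\sum_iW_i(J)g_n(X_i)$. For $J^*$, the remark after (5) bounds its conditional second moment by $\max_c|S_c|\,B_n=o_P(n)$.

For $J^0$, let $I=\{i:|g_n(X_i)|>R/\sqrt n\}$. Units outside $I$ contribute $o_P(\sqrt n)$ by Lemma 10 and contiguity. Since $|I|\le nB_n/R^2$, Cauchy–Schwarz gives
$$\Big|\sum_{i\in I}W_ig_n(X_i)\Big|^2\le B_n\big\{nM'^2B_n/R^2+L_{M'}(1)\big\}.$$
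Taking $M'$ large and then $R$ large proves (14).

Finally, if $\mathrm{KL}(Q_n\|P)\le C/n$, then $Q_n^n(A)\le(C+\log2)/\log\{1/P^n(A)\}$ for every event $A$. Every such sequence is thus contiguous, and (4) follows. ∎

### A.7 Proof of Proposition 3

*Proof.* In each case we construct, along a subsequence, functions $|g_n|\le1$, numbers $a_n>0$ and a constant $b>0$ such that
$$\mathbb P\Big(\sum_iW_ig_n(X_i)\ge na_n\Big)\ge b,\qquad\sum_j\delta_j=o_P(na_n),\qquad\sqrt n\,a_n\to\infty.\tag{15}$$

Given (15), let $Q_n$ add $hg_n(X)/(a_n\sqrt n)$ to $Y$. Then $Q_n\in H_0$ and $\mathrm{KL}(Q_n\|P)\le h^2/(2na_n^2)$. In (10) with $y=g_n(X)$, the regression term is $o_P(na_n)$ by (11), and the first sum at $J^*$ is $O_P(\sqrt n)$.

The perturbation therefore changes $N_1\hat\tau(J^*)/\sqrt n$ by $o_P(1)$. With probability at least $b-o(1)$, it raises $N_1\hat\tau(J^0)/\sqrt n$ by at least $h/2$. The unperturbed statistics are tight. For large $h$, the test at level $\alpha=b/2$ thus rejects with probability at least $3b/4$ for large $n$ along the subsequence.

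*(a)* Let $n$ be a power of two. Give each unit the position $n\Phi(X)/2$, where $\Phi$ is the Cantor function. Positions are uniform on $[0,n/2]$, and treated units and controls each have intensity one.

Dyadic intervals correspond to blocks of the Cantor set, and each block is separated from the rest of the set by at least its diameter. So a treated unit is matched inside any dyadic interval that contains both it and a control. Also, no control lies between a treated unit and its match.

Fix a small $\eta>0$ and a large power of two $L$. Consider a control with position in $[jL,jL+\eta]$ for an integer $j$. A treated unit at $jL+v$ can be matched to it only if a specified interval is free of controls. The length of that interval is at least

- $\max(L,|v|)$ if $v<0$;
- $2^k-\eta$ if $2\eta<v\le L$ and $v\in(2^{k-1},2^k]$;
- $v-\eta$ if $v>L$.

An interval of length $y$ is free of controls with probability $(1-y/n)^{n-2}$. The expected number of matches to this control is therefore at most
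$$(L+1)e^{-L}+2\eta+e^\eta\sum_{k\in\mathbb Z}2^{k-1}e^{-2^k}+e^{\eta-L}+o(1).$$
The series is a strict lower Riemann sum for $\int_0^\infty e^{-v}dv=1$. So the bound is less than one for suitable $\eta$ and $L$.

Let $g_n$ be the indicator of these positions, which have probability $\eta/L$. Then $\mathbb E[W_1g_n(X_1)]\ge2b$ for some $b>0$ and all large $n$. Since $n^{-1}\sum_iW_ig_n(X_i)\le1$, (15) holds with $a_n=b$.

*(b)* Choose increasing $n_k\ge8^k$ with $C_{n_k}\ge8^k$. Divide $I_k=[2^{-k},2^{1-k})$ into an even number of equal intervals of length at most $n_k^{-2}$. Let $g^{(k)}$ alternate between $1$ and $-1$ on these intervals and vanish outside $I_k$. Put $e=\frac12+\frac14\sum_kg^{(k)}$.

Take $n=n_k$ and $g_n=g^{(k)}$. Given the other units, the number $K(x)$ of matches that a control at $x$ would receive is a sum of at most $n$ indicators of intervals. Hence $|\int g_nK|\le1/n$, and
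$$\mathbb E[W_1g_n(X_1)]=\mathbb E\int g_n\,(e-qK)\ge\frac{2^{-k}}4-\frac1{2n}\ge\frac{2^{-k}}8.$$
Since $|W_i|\le1+4\nu_i$, Lemma 5 bounds the second moment of $n^{-1}\sum_iW_ig_n(X_i)$ by $C4^{-k}$. The Paley–Zygmund inequality gives the first part of (15) with $a_n=2^{-k}/16$.

The second part holds because $\mathbb P(\delta_1>t)\le(1-t/4)^{n-1}$ for $t\le1$, so that $\sum_j\delta_j=O_P(1)$. The third follows from $n_k\ge8^k$. Finally, $h^2/(2a_n^2)=O(4^k)$ is eventually smaller than $C_{n_k}$. ∎
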